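# SAM and Relaxed Bayes: A Short Proof and a Sharp Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) has been linked to Bayesian learning by a theorem of Möllenhoff & Khan (2023), which states that SAM and a relaxed Bayes objective have the same minimizers. Their proof matches only the first-order conditions, and we show that the statement about minimizers is false as printed, even for the squared hinge loss. Here, we obtain the first-order result from the Cauchy–Schwarz inequality, and a corrected result on minimizers by expanding one square. The correction needs a lower bound on the gradient norm, and the constant in this bound cannot be improved.

## 1 Introduction

SAM (Foret et al., 2021) trains a model by minimizing the largest loss in a ball of radius $\rho$ around the parameter. Möllenhoff & Khan (2023) found that a similar max-loss arises when the expected loss in the Bayes objective is relaxed by a Fenchel biconjugate. In their relaxation, a quadratic penalty with variance $\sigma^2$ takes the place of the ball. Their main result (their Theorem 2) says that the two objectives have the same minimizers for a suitable $\sigma$, provided that the SAM perturbation lies on the boundary of the ball.

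The original proof passes through an indicator function, local Nash equilibria and a normal cone. It ends by matching two systems of first-order conditions, and the step from these to minimizers is not taken. It also refers to the equivalence of proximal and trust-region problems (Parikh & Boyd, 2014, Sec. 3.4). That equivalence concerns convex minimization, so here it would require a concave loss.

Here, we compare the values of the two objectives. Up to a constant, the relaxation lies above the SAM objective, and an upper bound that touches a function at a minimizer is itself minimized there. Checking that the two touch takes one line. It works whenever the gradient at the perturbed parameter has norm at least $L\rho$, where $L$ is the smoothness constant of the loss.

How much of the original theorem does this give? We do not prove the printed statement, because it is false (Sec. 4.1). Theorem 2(a) gives the first-order correspondence that the original argument establishes, under the same assumptions. Theorem 2(b) recovers the SAM minimizer under the gradient condition, with no convexity assumption. Under that condition, the two sets of minimizers are equal when the SAM minimizer is unique, and in general for all but countably many radii (Theorem 3). Examples show that neither the condition nor the exceptional radii can be removed.

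Our argument builds on classical ideas. The upper bound is weak Lagrangian duality, used as in Everett (1963). Sinha et al. (2017) use such a bound for perturbations of the data, and observe that a penalty above the smoothness constant makes the inner problem concave; theirs is the closest argument to ours. Polyak (2001) and Balashov (2013) show that smooth problems on small balls behave like convex ones. Nguyen et al. (2023) write the Lagrangian bound in parameter space, but recover SAM with a cost that is infinite outside the ball. Our contribution is to apply these ideas to the minimizers of SAM and to find the sharp threshold. We are not aware of another proof of the theorem, or of an earlier correction.

## 2 Relaxed Bayes as a Touching Upper Bound on SAM

For a loss $\ell:\mathbb R^P\to\mathbb R$ and $\rho,\delta>0$, SAM minimizes over $\theta\in\Theta\subseteq\mathbb R^P$ the objective

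$$
\mathcal E_{\rm SAM}(\theta;\rho,\delta)=\sup_{\|\epsilon\|\le\rho}\ell(\theta+\epsilon)+\frac\delta2\|\theta\|^2. \tag{1}
$$

We call any $\epsilon$ that attains the supremum a *worst-case perturbation*. For $\sigma,\delta'>0$, the relaxed-Bayes objective is

$$
\mathcal E_{\rm relaxed}(m,\sigma;\delta')=\sup_{\epsilon\in\mathbb R^P}\Big[\ell(m+\epsilon)-\frac{\|\epsilon\|^2}{2\sigma^2}\Big]+\frac{\delta'}2\|m\|^2-\frac P2\log(\sigma^2\delta'). \tag{2}
$$

Möllenhoff & Khan (2023) assume that $\|\epsilon\|=\rho$ at a stationary point of SAM, and state that every $(\rho,\delta)$ then admits a pair $(\sigma,\delta')$ with

$$
\arg\min_{\theta\in\Theta}\mathcal E_{\rm SAM}(\theta;\rho,\delta)=\arg\min_{m\in\Theta}\mathcal E_{\rm relaxed}(m,\sigma;\delta'). \tag{3}
$$

We first recall where Eq. 2 comes from, and then turn to Eq. 3.

### 2.1 From Bayes to max-loss via quadratic upper bounds

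Let $q_\mu$ be the isotropic Gaussian with moments $\mu=\mathbb E_{q_\mu}[(\theta,\|\theta\|^2)]$, and let $p=\mathcal N(0,I/\delta_0)$ be the prior. Put $f(\mu)=-\mathbb E_{q_\mu}[\ell]$, with $f=+\infty$ at all other vectors. The Bayes objective is $f(\mu)-\mathbb D_{\rm KL}(q_\mu\|p)$. The relaxation replaces $f$ by its biconjugate $f^{**}$, which is the supremum of the affine functions below $f$.

**Theorem 1** (Möllenhoff & Khan, 2023). *Let $\ell$ be continuous, bounded below, and bounded above by a quadratic. Then*

$$
\sup_\mu\big[f^{**}(\mu)-\mathbb D_{\rm KL}(q_\mu\|p)\big]=-\inf_{m\in\mathbb R^P,\ \sigma>0}\mathcal E_{\rm relaxed}\Big(m,\sigma;\frac1{\sigma^2+1/\delta_0}\Big).
$$

App. A condenses their derivation by identifying affine functions below $f$ with quadratics above $\ell$. The result explains the name of Eq. 2, but none of our other proofs uses it.

### 2.2 Recovering the SAM solution from the relaxation

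Let $\ell$ be differentiable. For a pair $(\theta_*,\epsilon_*)$, write $g=\nabla\ell(\theta_*+\epsilon_*)$. We call the pair *stationary* if it satisfies the first-order conditions of the corresponding min-max problem:

$$
\text{SAM:}\qquad \delta\theta_*=-g,\qquad \epsilon_*\in\arg\max_{\|\epsilon\|\le\rho}\langle g,\epsilon\rangle, \tag{4}
$$

$$
\text{relaxed Bayes:}\qquad \delta'\theta_*=-g,\qquad \epsilon_*=\sigma^2g. \tag{5}
$$

For the results on minimizers, we assume that $\ell$ is *$L$-smooth*, meaning that $\nabla\ell$ is Lipschitz with constant $L>0$. Integrating the gradient along a segment then gives the usual descent inequality,

$$
\ell(y)\le\ell(x)+\langle\nabla\ell(x),y-x\rangle+\frac L2\|y-x\|^2\qquad\text{for all }x,y. \tag{6}
$$

We can now state the main result.

**Theorem 2.** *Let $\ell$ be differentiable and $\rho,\delta>0$. Given a pair $(\theta_*,\epsilon_*)$ with $g\ne0$, set*

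$$
\sigma^2=\rho/\|g\|,\qquad \delta'=\delta.
$$

*(a) The pair is stationary for SAM if and only if it is stationary for relaxed Bayes.*

*(b) Suppose that $\theta_*$ minimizes $\mathcal E_{\rm SAM}$ over $\Theta$, that $\epsilon_*$ is a worst-case perturbation at $\theta_*$, and that $\ell$ is $L$-smooth with*

$$
\|g\|\ge L\rho. \tag{7}
$$

*Then*

$$
\theta_*\in\arg\min_{m\in\Theta}\mathcal E_{\rm relaxed}(m,\sigma;\delta')\subseteq\arg\min_{\theta\in\Theta}\mathcal E_{\rm SAM}(\theta;\rho,\delta).
$$

*In particular, Eq. 3 holds if the SAM minimizer is unique, as it is when $\ell$ and $\Theta$ are convex.*

The proof is in App. B. Part (a) is the calculation of Möllenhoff & Khan with the multiplier made explicit: the positive multiplier in their proof equals $\|g\|$. Their proof therefore also assumes $g\neq0$, and it must, since otherwise Eq. 5 contradicts $\|\epsilon_*\|=\rho$. Part (b) supplies the missing step to minimizers, by asking that the multiplier be at least $L\rho$. The set $\Theta$ is arbitrary, so taking it to be a neighborhood of $\theta_*$ covers local minimizers too.

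As in the original theorem, $\delta'$ is treated as a free parameter. It comes from a proper prior in Theorem 1 exactly when $\sigma^2\delta'<1$, which here means $\|g\|>\delta\rho$.

## 3 Multiple Minimizers and Small Radii

A nonconvex loss can have several SAM minimizers, and Theorem 2 may assign them different variances. In this section, we show that this is rare. We also give a condition for Eq. 7 that can be checked without knowing any minimizer.

Fix $\ell$, $\delta$ and $\Theta$. We call $\rho>0$ *admissible* if SAM has a minimizer, and every minimizer has a worst-case perturbation that satisfies Eq. 7.

**Theorem 3.** *Let $\ell$ be $L$-smooth.*

*(a) For all but countably many admissible $\rho$, Eq. 3 holds with $\delta'=\delta$ and some $\sigma>0$.*

*(b) If $\Theta=\mathbb R^P$ and $\ell$ is bounded below, then $\rho$ is admissible whenever*

$$
0<\rho\le\frac{\delta\,\|\nabla\ell(0)\|}{L(2\delta+3L)}.
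$$

The proof is in App. C.

## 4 Counterexamples

Both examples below have $\Theta=\mathbb R$ and $L=1$.

### 4.1 The squared hinge loss

Let $\ell(\theta)=\frac12(1-\theta)_+^2$, where $x_+=\max(x,0)$. This loss is convex and satisfies the assumptions of Theorem 1. It is nonincreasing, so

$$
\mathcal E_{\rm SAM}(\theta;\rho,\delta)=\tfrac12(1+\rho-\theta)_+^2+\tfrac\delta2\theta^2,\qquad\text{with unique minimizer}\qquad\theta_*=\frac{1+\rho}{1+\delta}.
$$

The only worst-case perturbation at $\theta_*$ is $\epsilon_*=-\rho$, and $g=-\delta\theta_*\ne0$. The pair is stationary, and is even a global saddle point. The assumption of the original theorem therefore holds for every $(\rho,\delta)$.

Now take any $\sigma,\delta'>0$ in Eq. 2.

- If $\sigma>1$, letting $\epsilon\to-\infty$ shows that $\mathcal E_{\rm relaxed}$ is identically $+\infty$, so its set of minimizers is not a single point.
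- If $\sigma\le1$, the supremum in Eq. 2 is zero at $m=1$ and nonnegative everywhere. Every $m>1$ then has a strictly larger objective than $m=1$.

For $\rho>\delta$ we have $\theta_*>1$, and so **Eq. 3 fails for every choice of $(\sigma,\delta')$**.

On the other hand, Eq. 7 reads $\delta(1+\rho)\ge\rho(1+\delta)$, that is, $\rho\le\delta$. For this loss, our condition is thus both necessary and sufficient for Eq. 3. Since $|g|/\rho\to1$ as $\rho\downarrow\delta$, it cannot be weakened to $\|g\|\ge cL\rho$ for any $c<1$.

The case $\rho=1$, $\delta=1/2$ shows what the first-order conditions miss. They match at $\sigma^2=3/2$, but the bracket in Eq. 2 has second derivative $1/3$ at $\epsilon_*$. The perturbation that should maximize the bracket is a strict local minimizer of it. A coercive loss does not help either: for these values of $(\rho,\delta)$, adding $\frac12(\theta-3)_+^2$ to $\ell$ changes neither the saddle point nor the two cases above.

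### 4.2 An exceptional radius

Let $\rho=\delta=1$, and let $\ell$ have the derivative

$$
\ell'(x)=\begin{cases}-2,&x\le1,\\-x-1,&1\le x\le2,\\x-5,&2\le x\le6,\\1,&x\ge6.\end{cases} \tag{8}
$$

This radius is admissible, and the SAM minimizers form the interval $[2,3]$. Theorem 2 recovers each of them with its own variance, but no single $(\sigma,\delta')$ recovers them all. The exceptional set in Theorem 3(a) can therefore be nonempty. Details are in App. D.

## 5 Discussion

We have derived the link between SAM and relaxed Bayes from one upper bound and the point where it touches. A nonzero gradient is enough to match the first-order conditions. To match the minimizers, the penalty must also dominate the curvature of the loss, and Eq. 7 says exactly that $1/\sigma^2\ge L$.

Smoothness constants of deep networks can be large or infinite, and we do not claim that Eq. 7 holds at the radii used in practice. The counterexamples do not affect the relaxation itself, or the Bayesian-SAM algorithm that Möllenhoff & Khan derive from it, since neither relies on Eq. 3. They show that, for larger radii, SAM can select a solution that the relaxation does not select at any variance.

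## References

M. V. Balashov. Maximization of a function with Lipschitz continuous gradient. *Fundamentalnaya i Prikladnaya Matematika*, 18(5):17–25, 2013.

H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *International Conference on Learning Representations*, 2021.

T. Möllenhoff and M. E. Khan. SAM as an optimal relaxation of Bayes. In *International Conference on Learning Representations*, 2023. arXiv:2210.01620.

V.-A. Nguyen, T. Le, A. T. Bui, T.-T. Do, and D. Phung. Optimal transport model distributional robustness. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2306.04178.

N. Parikh and S. Boyd. Proximal algorithms. *Foundations and Trends in Optimization*, 1(3):127–239, 2014.

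B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 9:159–168, 2001.

A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

# Appendix

## A Proof of Theorem 1

The affine functions of $\mu$ are the functions $-\mathbb E_{q_\mu}[Q]$ with $Q(\theta)=a\|\theta\|^2+\langle b,\theta\rangle+c$. Such a function lies below $f$ if and only if $Q\ge\ell$. One direction follows by integration, and the other by sending the variance to zero, using dominated convergence. Hence

$$
f^{**}(\mu)=\sup_{Q\ge\ell}\,-\mathbb E_{q_\mu}[Q].
$$

Since $\ell$ is bounded below, each $Q\ge\ell$ is either constant or of the form $h+\|\theta-m\|^2/(2\sigma^2)$. The constants are limits of the latter as $\sigma\to\infty$, so we may omit them. For given $(m,\sigma)$, the least feasible $h$ is the supremum in Eq. 2.

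For such a $Q$, the density $r=pe^{-Q}/Z$ is an isotropic Gaussian. With $\delta'=1/(\sigma^2+1/\delta_0)$, the Gaussian integral gives $Z=e^{-h}(\sigma^2\delta')^{P/2}e^{-\delta'\|m\|^2/2}$. Moreover,

$$
-\mathbb E_{q_\mu}[Q]-\mathbb D_{\rm KL}(q_\mu\|p)=\log Z-\mathbb D_{\rm KL}(q_\mu\|r).
$$

The maximum over $\mu$ is attained at $q_\mu=r$. For the least feasible $h$, it equals $\log Z=-\mathcal E_{\rm relaxed}(m,\sigma;\delta')$. Exchanging the suprema over $\mu$ and $(m,\sigma)$ gives the result. ∎

## B Proof of Theorem 2

**(a)** By Cauchy–Schwarz, the only maximizer of $\langle g,\cdot\rangle$ on the ball is $\rho g/\|g\|=\sigma^2g$. Eqs. 4 and 5 are therefore the same conditions.

**(b)** As $\epsilon_*$ is a worst-case perturbation, $\langle g,\epsilon-\epsilon_*\rangle\le0$ for every $\epsilon$ in the ball. So, as in (a), $\epsilon_*=\sigma^2g$ and $\|\epsilon_*\|=\rho$. Eq. 7 says that $L\le1/\sigma^2$, so Eq. 6 gives, for all $\epsilon\in\mathbb R^P$,

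$$
\ell(\theta_*+\epsilon)-\ell(\theta_*+\epsilon_*)\le\frac{2\langle\epsilon_*,\epsilon-\epsilon_*\rangle+\|\epsilon-\epsilon_*\|^2}{2\sigma^2}=\frac{\|\epsilon\|^2-\rho^2}{2\sigma^2}. \tag{9}
$$

Write $S=\mathcal E_{\rm SAM}(\cdot\,;\rho,\delta)$. Up to an additive constant, $\mathcal E_{\rm relaxed}(\cdot,\sigma;\delta)$ equals

$$
U(\theta)=\sup_{\epsilon\in\mathbb R^P}\Big[\ell(\theta+\epsilon)+\frac{\rho^2-\|\epsilon\|^2}{2\sigma^2}\Big]+\frac\delta2\|\theta\|^2.
$$

For every $\theta\in\Theta$,

$$
U(\theta_*)\le S(\theta_*)\le S(\theta)\le U(\theta).
$$

The first inequality is Eq. 9, the second is the minimality of $\theta_*$, and the third holds because $\rho^2-\|\epsilon\|^2\ge0$ on the ball. Thus $\theta_*$ minimizes $U$. If $\theta$ also minimizes $U$, all four terms are equal, so $\theta$ minimizes $S$.

Finally, if $\ell$ is convex then $S$ is strongly convex, and so has at most one minimizer on a convex set. ∎

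## C Proof of Theorem 3

**(a)** We adapt the standard argument that a function has only countably many corners. Let $\rho$ be admissible, and apply Theorem 2(b) to each minimizer. If the resulting variances all agree, Eq. 3 follows. Otherwise, two of them satisfy $\sigma_1<\sigma_2$.

Put $V(r)=\inf_{\theta\in\Theta}\mathcal E_{\rm SAM}(\theta;r,\delta)$. Maximizing Eq. 9 over $\|\epsilon\|\le r$ gives

$$
V(r)\le V(\rho)+\frac{r^2-\rho^2}{2\sigma_i^2}\qquad\text{for all } r>0\text{ and } i=1,2.
$$

Choose a rational $a$ with $1/(2\sigma_2^2)<a<1/(2\sigma_1^2)$. Using $i=1$ for $r<\rho$ and $i=2$ for $r>\rho$, we see that $\rho$ is the unique maximizer of $V(r)-ar^2$. Distinct exceptional radii thus receive distinct rationals, so there are only countably many.

**(b)** The function $S=\mathcal E_{\rm SAM}(\cdot\,;\rho,\delta)$ is continuous and coercive, so it has a minimizer. Let $\theta_*$ be any minimizer and $\epsilon_*$ a worst-case perturbation, and suppose that $\|g\|<L\rho$. Then $\|\nabla\ell\|\le3L\rho$ on the ball of radius $\rho$ around $\theta_*$. Applying Eq. 6 at each point of this ball gives, for $t>0$,

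$$
0\le S((1-t)\theta_*)-S(\theta_*)\le t\|\theta_*\|\big(3L\rho-\delta\|\theta_*\|\big)+\frac{L+\delta}2t^2\|\theta_*\|^2.
$$

Dividing by $t$ and letting $t\downarrow0$ shows that $\|\theta_*\|\le3L\rho/\delta$. Therefore

$$
\|\nabla\ell(0)\|\le\|g\|+L(\|\theta_*\|+\rho)<L\rho\,(2+3L/\delta),
$$

which contradicts the bound on $\rho$. ∎

## D Details on the Example in Sec. 4.2

Let $h(\theta)=\ell(\theta-1)+\theta^2/2$. We have $\mathcal E_{\rm SAM}\ge h$, with equality for $\theta\le4$ because $\ell$ decreases on $(-\infty,5]$. By Eq. 8, $h'$ is negative below $2$, zero on $[2,3]$, and positive above $3$. The set of SAM minimizers is thus $[2,3]$. At each of them, $\epsilon_*=-1$ and $|g|=\theta_*\ge2>L\rho$, so the radius is admissible.

Suppose that Eq. 3 holds for some $(\sigma,\delta')$. Then $\mathcal E_{\rm relaxed}$ is constant on $[2,3]$. Fix $m\in(2,3)$. Since $\ell'$ is bounded, the supremum in Eq. 2 is attained at some $\epsilon$, and $\ell'(m+\epsilon)=\epsilon/\sigma^2$.

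Holding this $\epsilon$ fixed in Eq. 2 gives a differentiable function that lies below $\mathcal E_{\rm relaxed}$ and touches it at $m$. That function has a local maximum at $m$, so $\ell'(m+\epsilon)=-\delta'm$. Combining the two equations, with $k=1-\sigma^2\delta'$, we get

$$
\ell'(km)=-\delta'm\qquad\text{for all }m\in(2,3).
$$

Each of the four pieces in Eq. 8 has the form $ax+b$ with $b\ne0$, and the equation $(ak+\delta')m=-b$ has at most one solution. The identity can therefore hold for at most four values of $m$, a contradiction. ∎
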